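# Learning from a Learning User: A Short Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that sees only which of two items a user picks has a harder task when the user is still finding out what she likes. Yao, Li, Nekipelov, Wang and Xu (2022) proposed Noise-Robust Active Ellipsoid Search (RAES) for this setting and bounded its regret by $\tilde O(d^2T^{1/2+\gamma})$. We give a simpler proof of their theorem, for the same algorithm. A matrix sandwich controls the shape of the ellipsoid, and a single trace counts the exploration rounds. We also settle two points that the original argument passes over, and reduce $d^2$ to $d^{3/2}$ for long horizons.

## 1 Introduction

A recommender system learns from its users' choices, and those choices are only as reliable as the users' own experience. Yao et al. (2022) model this with a user who estimates a linear utility from the items she has consumed. Their algorithm, RAES, keeps an ellipsoid around the unknown preference vector. It cuts the ellipsoid when the user's answer will be accurate enough, and otherwise shows her unfamiliar items.

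Most of their analysis follows individual eigenvalues through rank-one updates. For the ellipsoid, this takes interlacing, a case analysis of how the eigenvalues are reordered, and an extremal argument. For the user's design matrix, it takes a secular equation, a perturbation bound and a counting argument.

We make two contributions. First, we replace each of these analyses by one paragraph (Theorem 1 and Lemma 2(2)) and recover both parts of the main theorem (Theorem 3). Appendices A and B take the place of the entire original proof. Second, Appendix C treats two matters absent from that proof: the sign of the final eigenvector, and a learning phase that ends during a run of cuts. No result of Yao et al. is assumed.

## 2 Related Work

The closest work is Yao et al. (2022), which contains the only proof of the theorem that we know. The model and the algorithm are theirs. So are the derivation of the cutting depth and the plan of combining volume decay with a balanced spectrum. Cheng et al. (2024) study decaying errors in dueling bandits, but with stochastic comparisons and a mirror descent algorithm.

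Our tools come from the ellipsoid method and from spectral sparsification. The cut formulas are classical (Todd, 1982), as is their reading as a combination of quadratic inequalities (Burrell and Todd, 1985). Cohen, Lobel and Paes Leme (2020) observed that cutting only wide directions keeps the shortest axis from collapsing, and our invariant is in that spirit. The resolvent trace is the potential of Batson, Spielman and Srivastava (2012), used here with a fixed barrier. The quadratic bound on the cost of exploitation goes back to Rusmevichientong and Tsitsiklis (2010).

A direction can also be recovered from comparisons by coordinatewise bisection (Tao et al., 2024). This would give a different algorithm and say nothing about RAES. Our sign rule resembles their first step, which orients an orthonormal frame.

## 3 The Problem of Learning Alongside the User

Let $d\ge2$, let $\mathcal A\subset\mathbb R^d$ be the set of arms, and let $\theta_*$ be an unknown unit vector. Write $a(u)=\arg\max_{a\in\mathcal A}u^\top a$ and $\|y\|_M^2=y^\top My$. In round $t$ the system offers $a_{0,t},a_{1,t}\in\mathcal A$ and sees the user's choice $a_t$. Its regret is
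$$R_T=\sum_{t=1}^T\theta_*^\top\big(2a(\theta_*)-a_{0,t}-a_{1,t}\big).$$

### 3.1 The User Model

Let $V_t=V_0+\sum_{j<t}a_ja_j^\top$ and $0\le\gamma<1/2$. The user is *$(c,\gamma)$-rational* if she obeys two rules.

1. (Estimation) For each $t$ and $\delta$, her estimate satisfies $\|\theta_*-\theta_t\|_{V_t}\le ct^\gamma g(\delta)$ with probability at least $1-\delta$.
2. (Decision) She picks an offered arm maximizing $\theta_t^\top a_{i,t}+\beta_t^{(i)}\|a_{i,t}\|_{V_t^{-1}}$, where the $\beta_t^{(i)}\in[-ct^\gamma,ct^\gamma]$ are arbitrary.

The system knows some $\lambda_0>0$ with $V_0\succeq\lambda_0I$. It can therefore compute $W_t=\lambda_0I+\sum_{j<t}a_ja_j^\top\preceq V_t$.

## 4 No-Regret Learning with RAES

### 4.1 Preliminaries on Shallow Cuts

The ellipsoid with center $x$ and shape $P\succ0$ is $\mathcal E=\{f\le0\}$, where $f(z)=\|z-x\|_{P^{-1}}^2-1$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $P$, with orthonormal eigenvectors $u_1,\dots,u_d$. Primes denote quantities after a cut.

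A *cut* has a unit direction $h$ and a depth $\alpha\in(-1/d,0]$. With $\tilde h=h/\|h\|_P$, it sets
$$x'=x+\frac{1+d\alpha}{d+1}P\tilde h,\qquad P'=sQ,\qquad Q=P-\tau P\tilde h\tilde h^\top P,$$
where
$$s=\frac{d^2(1-\alpha^2)}{d^2-1}\in\Big[1,\frac{d^2}{d^2-1}\Big],\qquad \tau=\frac{2(1+d\alpha)}{(d+1)(1+\alpha)}\in\Big(0,\frac2{d+1}\Big].$$

We use two standard facts. With $w=\tilde h^\top(z-x)$,
$$s f'(z)=f(z)+\frac{\tau}{1-\tau}(w-\alpha)(w-1),\tag{1}$$
$$\det P'\le e^{-(1+d\alpha)^2/d}\det P.\tag{2}$$

Identity (1) follows by expanding with $Q^{-1}=P^{-1}+\frac\tau{1-\tau}\tilde h\tilde h^\top$. Since $w\le1$ on $\mathcal E$, it shows that every point of $\mathcal E$ with $w\ge\alpha$ survives the cut.

For (2), put $y=1+d\alpha$. Then $\log(\det P'/\det P)=(d-1)\log(1+\frac y{d-1})+(d+1)\log(1-\frac y{d+1})$. This vanishes at $y=0$ and has derivative $-2dy/(d^2-(1-y)^2)\le-2y/d$.

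### 4.2 Warm-up: Active Cuts Leave One Long Axis

Call a cut *active* if $h\in\operatorname{span}\{u_1,u_2\}$. Let $\vartheta\in[0,\pi/2]$ be the angle between the lines through $u_1$ and $\theta_*$. We measure the error of the ellipsoid by
$$\phi=\sigma_2\,\|\theta_*\|_{P^{-1}}^2.$$

**Technical Highlight I: a sandwich.** Put $r=\frac{d-1}{d+1}$. Apart from the common factor $s$, an active cut raises no eigenvalue and creates none below $r\sigma_2$. The order of the new eigenvalues is therefore irrelevant.

**Theorem 1.** *Let $k>1$. Start from $P=I$ and make $n$ active cuts with depths in $[-\frac1{kd},0]$.*

1. *We have $\sigma_d\ge r\sigma_2$ and $\sigma_2\le\exp\big(\frac2d-\frac{(k-1)^2n}{k^2d^2}\big)$.*
2. *If $\mathcal E$ contains $0$ and $\theta_*$, then*
$$\tfrac12\min_\pm\|\theta_*\pm u_1\|_2^2\le\sin^2\vartheta\le\phi\le4\sigma_2.\tag{3}$$

The proof is in Appendix A.

### 4.3 Robust Learning from a Rational User

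We use the regularity conditions of Yao et al.

**Assumption 1.** For all unit vectors $u,v$, we have $\|a(u)-a(v)\|_2\le L\|u-v\|_2$.

**Assumption 2.** Every arm has norm at most $D_1$. There is a set $\bar{\mathcal A}$ containing the ball of radius $D_0$ about the origin, each point of which can be *rounded* to an arm within distance $\epsilon_0$.

**Algorithm (RAES).** Fix $k>1$, $T_0$ and $\delta$. Start with $x=0$ and $P=I$.

In each round $t\le T_0$, choose a unit vector $h\in\operatorname{span}\{u_1,u_2\}$ orthogonal to $x$. Choose any $\bar a_0,\bar a_1\in\bar{\mathcal A}$ with $\bar a_1-\bar a_0=mh$ and $m\ge2D_0$, and round them to $a_0,a_1$. Compute the *slack* and the depth
$$b_t=\frac{ct^\gamma\big(\|a_0\|_{W_t^{-1}}+\|a_1\|_{W_t^{-1}}+g(\delta/T_0)\|a_0-a_1\|_{W_t^{-1}}\big)+2\epsilon_0}{m},\qquad\alpha_t=-\frac{b_t}{\|h\|_P}.$$

1. (Cut) If $\alpha_t\ge-\frac1{kd}$, offer $(a_0,a_1)$. Replace $h$ by $-h$ if the user picks $a_0$. Cut with direction $h$ and depth $\alpha_t$.
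2. (Exploration) Otherwise, offer the roundings of $D_0(\frac45v_{\max}\pm\frac35v_{\min})$, where $v_{\max},v_{\min}$ are orthonormal eigenvectors for the extreme eigenvalues of $W_t$.
3. (Exploitation) In all rounds $t>T_0$, offer $(a(u),a(u))$, where $u=\pm u_1$ comes from the final ellipsoid.

As in the proofs of Yao et al., the depth is normalized by $\bar a_1-\bar a_0$ and the per-round failure probability is $\delta/T_0$. Their pseudocode moves the center in the opposite direction, which only replaces $x$ by $-x$ throughout. It leaves open the sign of $u$ and any ties in the choice of $h$. We fix these in Section 4.4.

**Technical Highlight II: a budget for exploration.** We do not ask how much one round raises $\lambda_{\min}(W_t)$. We fix a target $\mu$ and charge each exploration round below the target to the decrease of $\operatorname{tr}(W_t+\mu I)^{-1}$.

**Lemma 2.**

1. *With probability at least $1-\delta$, every cut satisfies $h^\top\theta_*\ge-b_t$, and every ellipsoid contains $0$ and $\theta_*$.*
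2. *Suppose $T_0\ge128d$ and $\epsilon_0\le D_0/10$, and let $\mu=D_0^2T_0/(64d)$. Fewer than $T_0/2$ exploration rounds have $\lambda_{\min}(W_t)\le\mu$.*
3. *An exploitation round has regret at most $2L\|\theta_*-u\|_2^2$.*

The main theorem of Yao et al. follows, with $2/d$ in place of their $4/d$. Both proofs are in Appendix B.

**Theorem 3.** *Run RAES against a $(c,\gamma)$-rational user under Assumptions 1 and 2.*

1. *After $n$ cuts, $\sigma_i\le\exp\big(\frac2d-\frac{(k-1)^2n}{k^2d^2}\big)$ for all $2\le i\le d$.*
2. *Put $K=cL^{1/2}D_1^{1/2}D_0^{-3/2}$ and $G=1+g(\delta/T_0)$. Suppose that, for some constant $\iota$,*
$$T_0=\Theta\big(KGd^2T^{\frac12+\gamma}\big),\qquad\epsilon_0\le\iota\,cD_1D_0^{-\frac12}d^{-\frac12}T^{-\frac14+\frac\gamma2}.$$
*Then for all large $T$, with probability at least $1-\delta$,*
$$R_T=O\big(cL^{\frac12}D_1^{\frac32}D_0^{-\frac32}\,G\,d^2\,T^{\frac12+\gamma}\big).$$

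The implied factor is $O\big(k^2(1+D_0^{-1}(T_0/T)^{2\gamma}+\iota^2K)\big)$, which is $O(k^2)$ when $D_0=1$ and $\iota\le K^{-1/2}$. The original proof likewise takes $T$ large, sets $D_0=1$ in its exploration estimate, and needs a small constant in the condition on $\epsilon_0$.

The same proof gives a better dependence on the dimension.

**Corollary 4.** *If $G$ is polylogarithmic in $T$, then Theorem 3(2) holds with $d^{3/2}$ in place of $d^2$, both in $T_0$ and in the regret.*

### 4.4 The Switch to Exploitation

Two points are not treated in the original argument. The lemmas that settle them hold on the event of Lemma 2(1) and are proved in Appendix C.

First, a small angle $\vartheta$ does not distinguish $u_1$ from $-u_1$, and the wrong choice has linear regret. The sign can be read from the first $d$ cuts, at no extra cost. Break ties by taking $h=u_1$ whenever $u_1\perp x$. Let $h_1,\dots,h_d$ be the directions of the first $d$ cuts. Choose the sign of $u$ so that some $h_j^\top u$ of largest absolute value is positive. If there were fewer than $d$ cuts, choose either sign.

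**Lemma 5.** *If the final ellipsoid has $\phi\le\frac1{100d}$, then $\|\theta_*-u\|_2^2\le2\phi$. In all cases $\|\theta_*-u\|_2^2\le400d\phi$.*

Second, a refused cut certifies that $\sigma_2$ is small at that moment, but later cuts can enlarge $\sigma_2$ through the factor $s$. The next lemma is needed only when round $T_0$ is itself a cut.

**Lemma 6.** *Let $\phi_0,\dots,\phi_n$ be the errors along consecutive cuts of RAES whose slacks are at most $\nu$. Then $\phi_n=O(\phi_0+d^2\nu^2)$, with an absolute implied constant.*

## 5 Conclusion

The regret bound for RAES rests on a dichotomy. If most learning rounds are cuts, the volume bound makes the ellipsoid thin. Otherwise the trace budget makes the user accurate, and RAES refuses to cut for an accurate user only when the ellipsoid is already thin. We do not know whether $d^{3/2}$ is the right dependence on the dimension for this algorithm.

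## Appendix A. Proofs for Section 4.2

**Proof of Theorem 1.**

*Claim 1.* Cauchy–Schwarz gives $P\tilde h\tilde h^\top P\preceq P$, and $1-\tau\ge r$. Hence
$$rP\preceq Q\preceq P.\tag{4}$$
We prove $\sigma_d\ge r\sigma_2$ by induction, starting from $P=I$. The plane $H=\operatorname{span}\{u_1,u_2\}$ contains $P\tilde h$, so $Q$ preserves $H$ and equals $P$ on $H^\perp$. We have $Q\succeq r\sigma_2(P)I$ on $H$ by (4), and on $H^\perp$ by the induction hypothesis. Thus $\sigma_d(Q)\ge r\sigma_2(P)\ge r\sigma_2(Q)$, and multiplying by $s$ completes the induction. Since $r^{d-2}=(1+\frac2{d-1})^{-(d-2)}\ge e^{-2}$, it follows that
$$e^{-2}\sigma_1\sigma_2^{d-1}\le\det P\le\sigma_1\sigma_2^{d-1}.\tag{5}$$
By (2), $\sigma_2^d\le e^2\det P\le\exp\big(2-\frac{(k-1)^2n}{k^2d}\big)$.

*Claim 2.* We have $\frac12\min_\pm\|\theta_*\pm u_1\|_2^2=1-\cos\vartheta\le\sin^2\vartheta=\sum_{i\ge2}(u_i^\top\theta_*)^2\le\phi$. Also $\|\theta_*\|_{P^{-1}}\le\|\theta_*-x\|_{P^{-1}}+\|x\|_{P^{-1}}\le2$. ∎

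## Appendix B. Proofs for Section 4.3

**Proof of Lemma 2.**

*Claim 1.* By a union bound, with probability at least $1-\delta$ we have $\|\theta_*-\theta_t\|_{V_t}\le ct^\gamma g(\delta/T_0)$ for all $t\le T_0$. Consider a cut, and suppose by symmetry that the user picks $a_1$. The decision rule, Cauchy–Schwarz and $V_t^{-1}\preceq W_t^{-1}$ give
$$\theta_*^\top(a_1-a_0)\ge-ct^\gamma\big(\|a_0\|_{W_t^{-1}}+\|a_1\|_{W_t^{-1}}+g(\delta/T_0)\|a_0-a_1\|_{W_t^{-1}}\big).$$
Undoing the rounding costs at most $2\epsilon_0$, so $h^\top\theta_*\ge-b_t$. Since $h\perp x$, both $0$ and $\theta_*$ have $w\ge\alpha_t$ in (1). They lie in the initial ball, and so survive every cut.

*Claim 2.* Let $M_t=W_t+\mu I$. The potential $\operatorname{tr}M_t^{-1}$ lies in $(0,d/\mu]$ and never increases. In an exploration round, either choice of the user satisfies $|v_{\min}^\top a_t|\ge\frac35D_0-\epsilon_0\ge D_0/2$ and $\|a_t\|_2^2\le2D_0^2\le\mu$. If also $\lambda_{\min}(W_t)\le\mu$, then by the Sherman–Morrison formula the potential falls by
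$$\frac{\|M_t^{-1}a_t\|_2^2}{1+a_t^\top M_t^{-1}a_t}\ge\frac12\Big(\frac{D_0/2}{2\mu}\Big)^2=\frac{D_0^2}{32\mu^2}.$$
So there are fewer than $32d\mu/D_0^2=T_0/2$ such rounds.

*Claim 3.* Since $a(u)$ maximizes $u^\top a$,
$$\theta_*^\top\big(a(\theta_*)-a(u)\big)\le(\theta_*-u)^\top\big(a(\theta_*)-a(u)\big)\le L\|\theta_*-u\|_2^2.\qquad∎$$

**Proof of Theorem 3.** The first part is Theorem 1(1). For the second, every round has regret at most $4D_1$, so we may assume $T_0<T$. Work on the event of Lemma 2(1), with $T$ large enough for Lemma 2(2) to apply. Put
$$\nu=\frac{8cGD_1\sqrt d\;T_0^{\gamma-1/2}}{D_0^2}+\frac{\epsilon_0}{D_0}.$$
Since $m\ge2D_0$, we have $b_t\le\nu$ whenever $t\le T_0$ and $\lambda_{\min}(W_t)>\mu$. We claim that the final ellipsoid satisfies
$$\phi=O\Big(k^2d^2\nu^2+\exp\Big(-\frac{(k-1)^2T_0}{2k^2d^2}\Big)\Big).\tag{6}$$

If more than $T_0/2$ rounds are cuts, this follows from Theorem 1. Otherwise, let $t$ be the last exploration round. As $W_t$ only grows, Lemma 2(2) gives $\lambda_{\min}(W_t)>\mu$, and all slacks from round $t$ on are at most $\nu$. Round $t$ refused to cut, so at that time
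$$\phi\le4\sigma_2\le4\|h\|_P^2<4k^2d^2\nu^2.$$
This proves (6) if $t=T_0$. If $t<T_0$, apply Lemma 6 to the remaining cuts.

By Lemma 2(3) and Lemma 5,
$$R_T\le4D_1T_0+800\,dLT\phi.\tag{7}$$
Substitute (6). The contribution of the exponential term tends to zero, because $T_0=\Omega(\sqrt T)$. Up to a factor $O(k^2)$, the two terms of $\nu$ contribute
$$\frac{Lc^2G^2D_1^2d^4\,T\,T_0^{2\gamma-1}}{D_0^4}=O\Big(\frac{(T_0/T)^{2\gamma}}{D_0}\,D_1T_0\Big),\qquad\frac{Ld^3T\epsilon_0^2}{D_0^2}=O\big(\iota^2K\,D_1T_0\big).$$
Finally, $D_1T_0=\Theta\big(cL^{1/2}D_1^{3/2}D_0^{-3/2}Gd^2T^{1/2+\gamma}\big)$. ∎

**Proof of Corollary 4.** Bound (6) still holds and tends to zero as $T$ grows. For large $T$, Lemma 5 therefore improves (7) to $R_T\le4D_1T_0+4LT\phi$. Both contributions lose a factor $d$, so they obey the same estimates with $T_0=\Theta(KGd^{3/2}T^{1/2+\gamma})$. ∎

## Appendix C. Proofs for Section 4.4

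Write $\psi=\sigma_2/\sigma_1$. Since $\phi=\sum_i(\sigma_2/\sigma_i)(u_i^\top\theta_*)^2$ and $\sigma_d\ge r\sigma_2\ge\sigma_2/3$,
$$\psi\le\phi\le\psi+3\sin^2\vartheta,\qquad\phi\le3.\tag{8}$$

**Proof of Lemma 5.** After $j<d$ cuts, the directions $h_1,\dots,h_j$ are orthonormal eigenvectors of $P$, their span contains $x$, and its orthogonal complement is the top eigenspace. This follows by induction, because it forces $u_1\perp x$ and hence $h_{j+1}=\pm u_1$. During these cuts each eigenvalue has been cut at most once, so $\phi\ge\psi\ge1/3$.

Now suppose $\phi\le\frac1{100d}$. Then at least $d$ cuts occurred, and $h_1,\dots,h_d$ is an orthonormal basis. Each of these cuts had slack at most
$$\frac{\|h\|_P}d\le\frac1d\Big(\frac{d^2}{d^2-1}\Big)^{\frac{d-1}2}\le\frac{e^{1/6}}d\le\frac{0.85}{\sqrt d}.$$
By the sign rule, $h_j^\top u\ge1/\sqrt d$ for some $j$. Thus $\|\theta_*+u\|_2\ge h_j^\top(\theta_*+u)\ge0.15/\sqrt d$, and so $\|\theta_*+u\|_2^2>2\phi$. By (3), $\|\theta_*-u\|_2^2\le2\phi$.

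If instead $\phi>\frac1{100d}$, then $\|\theta_*-u\|_2^2\le4\le400d\phi$. ∎

**Proof of Lemma 6.** We show that a large final error would force the earlier ellipsoids to be so elongated that their long axis could hardly turn.

Let $\zeta=\max\{\phi_0,(100d\nu)^2\}$ and $C=576(90e^9)^2$. Suppose that $\phi_n>C\zeta$. The error is unchanged by scaling $P$, so by (4) one cut multiplies it by at most $3$. Let $i-1$ be the last index with $\phi_{i-1}\le\zeta$, and let $p\ge i$ be the first subsequent index with $\phi_p>30\zeta$. Then $\phi_i\le3\zeta$, and $\phi_j\le90\zeta$ for $i\le j\le p$.

*Step 1: the ellipsoids $i,\dots,p$ are elongated.* Put $\ell=\|\theta_*\|_{P^{-1}}$ and
$$U=\min_{\rho>0}\big[\max\{f(\rho\theta_*),0\}-\log\rho\big].$$
Let $z=\rho\theta_*$ attain the minimum. If $f(z)>0$, stationarity in $\rho$ reads $\|z\|_{P^{-1}}^2+f(z)-f(0)=1$. Hence either $z\in\mathcal E$ or $\|z\|_{P^{-1}}\le1$. In both cases $\rho\ell\le2$ and $w=\tilde h^\top(z-x)=\tilde h^\top z\le1$. The bound $\rho\ell\le2$ and the trial value $\rho=1/\ell$ give
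$$\log\ell-1\le U\le\log\ell+3.\tag{9}$$

Consider a cut made when $\phi>\zeta$. We have $h^\top\theta_*\ge-\nu$, $\|h\|_P\ge\sqrt{\sigma_2}$ and $\max\{\rho,1\}\le2/\ell$. So both $w$ and $\alpha$ are at least $-2\nu/\sqrt\phi\ge-\frac1{50d}$. Since $\frac\tau{1-\tau}\le\frac4d$, the last term of (1) at $z$ is at most $\frac1{10d^2}$. As $s\ge1$, the cut raises $U$ by at most that amount. By (2), it lowers $\log\det P$ by at least $0.96/d$.

Therefore $2dU+\log\det P$ falls by at least $\frac1{2d}$ per cut from index $i$ on. By (5), $\ell^{2d}\det P$ lies between $e^{-2}\phi^d/\psi$ and $\phi^d/\psi$. Together with (8) and (9), this gives, for $i\le j\le p$,
$$\phi_n^{d-1}\le\frac{\phi_n^d}{\psi_n}\le e^{9d}\,e^{-\frac{n-j}{2d}}\,\frac{\phi_j^d}{\psi_j}.$$
Since $\phi_j\le90\zeta$, $\phi_n>C\zeta$ and $C^{d-1}\ge576(90e^9)^d$, we obtain
$$\psi_j\le\frac{\zeta}{576}\,e^{-\frac{n-j}{2d}}.\tag{10}$$
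In particular $\psi_j\le1/6$, because $\zeta<\phi_n\le3$.

*Step 2: their long axis hardly turns.* Consider a cut with $\psi\le1/6$, in the eigenbasis of $P$. By (4), $Q_{11}\ge\sigma_1/3$, while all other diagonal entries are at most $\sigma_1/6$. The only off-diagonal entries are $Q_{12}=Q_{21}$. Since $\sigma_1\tilde h_1^2+\sigma_2\tilde h_2^2=1$ in these coordinates,
$$|Q_{12}|=\tau\sigma_1\sigma_2|\tilde h_1\tilde h_2|\le\sqrt{\sigma_1\sigma_2}/d.$$
The long axis thus turns through the angle
$$\frac12\arctan\frac{2|Q_{12}|}{Q_{11}-Q_{22}}\le\frac{6\sqrt\psi}d.$$
By (10), the total turn from index $i$ to index $p$ is at most $\frac{\sqrt\zeta}{4d}\sum_{q\ge1}e^{-q/(4d)}\le\sqrt\zeta$. Hence $\sin\vartheta_p\le\sqrt{3\zeta}+\sqrt\zeta<3\sqrt\zeta$ by (3). Now (8) and (10) give $\phi_p<28\zeta$, contradicting $\phi_p>30\zeta$. ∎
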